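\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Covert Communication Over Additive Noise of Unknown Level: When Each Bit of Help Doubles the Throughput}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study covert communication over additive-noise channels when the noise level is unknown and a helper describes the noise to the transmitter with $k$ bits. The receiver and the eavesdropper observe the same outputs, covertness is measured in total variation, and the secret key is unlimited. The noise is i.i.d.\ given its log-uniformly distributed scale, and its density has finite varentropy and is Lipschitz in $L^1$ under rescaling. If the level were known, at most $k+O(\sqrt n)$ covert bits could be sent in $n$ channel uses. We show that, with an unknown level, each bit of help can double the throughput. For self-decomposable noise that satisfies a differentiability condition and is not strictly semi-stable, such as Laplace, exponential, or gamma noise, the optimal message length is asymptotic to $L\,2^k\sqrt n$ when $1\ll 2^k\ll\sqrt n$. We find $L$ explicitly. It stays bounded away from zero as the error probability and the total variation tend to zero. We also determine the help needed for a positive covert rate: none if the noise is strictly stable, $\Theta(\log n)$ bits for all other self-decomposable noise, and $\Theta(n)$ bits in the remaining cases.
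\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} covert communication, a transmitter must deliver a message while keeping an eavesdropper unsure that anything was sent. Over standard memoryless channels, $n$ channel uses carry only $O(\sqrt n)$ covert nats \cite{bash,wwz,bloch}. Bouette, Luzzi, and Wang \cite{blw} gave a general explanation for additive noise when the receiver and the eavesdropper see the same outputs. A decodable message must raise the entropy of the outputs, and this can go unnoticed only within the natural fluctuations of the noise log-density. Under integrability conditions, they bound the square-root constant by $\sqrt{2V}$, where $V$ is the variance of that log-density, called the \emph{varentropy}.

Two resources are known to break the square-root law. The first is uncertainty about the noise level \cite{tandra,lee,he,sobers,che}. In Gaussian noise of unknown power, a Gaussian codeword looks like a little more noise, and positive rates are possible. The second is knowledge of the interference sequence at the transmitter \cite{lwkw}, which amounts to at least a linear number of bits of side information. This raises a quantitative question for the general noise distributions of \cite{blw}: \emph{how much must the transmitter know about the noise in order to beat the square-root law?}

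We measure this knowledge as in the helper model of Lapidoth and Marti \cite{lm}; see also \cite{lwy}. A helper observes the noise, but not the message, and gives the transmitter one of $K=2^k$ descriptions. On the Gaussian channel without a covertness constraint, the rate of help is simply added to the capacity \cite{lm}. With a covertness constraint and a known noise level, the message length is likewise at most $\ln K+O(\sqrt n)$ nats (Remark~\ref{rem:known}).

In this work we show that, when the level is unknown, help can \emph{multiply} the message length. The logarithm of the noise scale is uniform on an interval of length $\ell$, the key is unlimited, and the noise density satisfies the two mild conditions \eqref{eq:A1} and \eqref{eq:A2} below. Our main result, Theorem~\ref{thm:exact}, concerns self-decomposable noise that satisfies a differentiability condition and is not strictly semi-stable. For error probability $\epsilon$ and total variation $\delta$ with $\epsilon+\delta<1$, and for $1\ll K\ll\sqrt n$, the optimal message length is
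\begin{equation}\label{eq:intro}
(1+o(1))\,\frac{K\sqrt n}{\ell\,\lambda(\epsilon+\delta)\sqrt{\I}}\quad\text{nats}.
\end{equation}
Here $\I$ is a Fisher information that measures how far the noise is from being strictly stable, and $\lambda$ is a universal function with $\lambda(0^+)=1/\sqrt{2\pi}$. Unlike the usual square-root constant, the constant in \eqref{eq:intro} does not vanish as the covertness requirement becomes strict. For Laplace and exponential noise, $\I=1$.

Theorem~\ref{thm:tri} then classifies all densities satisfying \eqref{eq:A1} and \eqref{eq:A2} by the help needed to obtain a positive rate for every $\epsilon,\delta>0$. Strictly stable noise needs none. Other self-decomposable noise needs $\Theta(\log n)$ bits, and $\frac12\log_2 n+O(1)$ bits under the differentiability condition. All remaining noise needs $\Theta(n)$ bits.

Several ingredients come from earlier work. Our first converse step is a sphere-packing form of the entropy argument in \cite{blw}, and self-decomposability was used to construct covert inputs in \cite{blw2,blw}. Our eavesdropper uses the empirical characteristic function, a classical test statistic \cite{fm}. Our helper uses the layered dithered quantizer of Wilson \cite{wilson} and of Hegazy and Li \cite{hl}, whose error has a prescribed distribution. The main new step is to find the exact measure of the set of noise levels at which one codeword can be both informative and undetected, and to show that $K$ codebooks can cover the levels with asymptotically no waste.

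Section~\ref{sec:setup} describes the model, and Section~\ref{sec:upper} proves general upper bounds. Section~\ref{sec:exact} proves \eqref{eq:intro}, and Section~\ref{sec:rate} proves the classification. Section~\ref{sec:ex} contains examples, and Section~\ref{sec:end} closes with some remarks.

\section{Problem Setup}\label{sec:setup}

We write $\TV(P,Q)=\sup_{\B}|P(\B)-Q(\B)|$, and $P^n$ for the $n$-fold product of $P$. The standard normal probability density function (PDF) is denoted $\omega$. For $F\colon\R\to\mathbb C$ we put $\|F\|^2=\int|F(\xi)|^2\omega(\xi)\dd\xi$. Convergence in $L^2_{\rm loc}$ means convergence in $L^2$ on every bounded interval. The empirical characteristic function of $y\in\R^n$ is
\[
F_y(\xi)=\frac1n\sum_{j=1}^n e^{i\xi y_j}.
\]

The receiver and the eavesdropper both observe
\begin{equation}
Y_j=X_j+N_j,\qquad N_j=e^{S}Z_j,\qquad j=1,\dots,n.
\end{equation}
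The $Z_j$ are independent and identically distributed (i.i.d.) copies of a random variable $Z$ with PDF $p$, characteristic function $\varphi$, and differential entropy $h$. The \emph{level} $S$ is independent of $Z^n$ and uniform on $[0,\ell]$, where $\ell>0$ is fixed. This is the bounded uncertainty model of \cite{he}. We denote the distribution, PDF, and characteristic function of $e^sZ$ by $P_s$, $p_s$, and $\varphi_s$. The noise vector is denoted $N$, and its distribution, averaged over $S$, is denoted $Q$.

The helper, the transmitter, and the receiver share a secret key $U$, which may be any random variable. The message is uniform on $\{1,\dots,M\}$. The message, the key, and $(S,Z^n)$ are independent. The helper computes $T\in\{1,\dots,K\}$ from $(S,N,U)$ and passes it privately to the transmitter. To send $m$, the transmitter uses a codeword $x(m,T,U)\in\R^n$. The receiver decodes from $(Y^n,U)$. The eavesdropper knows the code but observes only $Y^n$.

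We denote by $A_n(K,\delta,\epsilon)$ the supremum of $\ln M$ over codes whose average error probability is at most $\epsilon$ and which satisfy
\begin{equation}
\TV(P_{Y^n},Q)\le\delta.
\end{equation}
All our upper bounds remain valid if the helper also knows the message and the receiver also knows $S$ and $T$.

Throughout the paper we assume that, for some constant $c_0$,
\begin{align}
V\triangleq\mathrm{Var}[\ln p(Z)]&<\infty,\label{eq:A1}\\
\int|p_s(z)-p(z)|\dd z&\le c_0|s|,\qquad s\in\R.\label{eq:A2}
\end{align}
Since scaling is a shift of $\ln|z|$, condition \eqref{eq:A2} holds whenever $zp(z)$ has bounded variation. Both conditions hold for gamma PDFs and for every bounded unimodal PDF with a finite moment of some positive order.

Let $\mathcal G=\{j\ell/n^2\colon 0\le j<n^2\}$. For $s\in[0,\ell]$, let $[s]$ be the largest point of $\mathcal G$ not exceeding $s$. By \eqref{eq:A2},
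\begin{equation}\label{eq:grid}
\TV(P_s^n,P_{[s]}^n)\le c_0\ell/n .
\end{equation}
We also note that, for $s\ne t$, the functions $\varphi_s$ and $\varphi_t$ cannot agree on a neighborhood of $0$. Otherwise iteration would give $\varphi=1$ near $0$, which is impossible for a PDF.

We use three classical notions \cite{sato}.

\begin{definition}
The noise is \emph{strictly stable} if $\varphi(\xi)=\exp(-b\xi^\alpha)$ for all $\xi>0$, for some $b\in\mathbb C$ and $\alpha>0$. It is \emph{strictly semi-stable} if $\varphi=e^\psi$ for a continuous $\psi$ with $\psi(0)=0$ and $\psi(e^t\,\cdot)=b\psi$, for some $t>0$ and $b\in\R$. It is \emph{self-decomposable} if, for every $t>0$, there is a distribution $\nu$ with $P_t=\nu*P_0$.
\end{definition}

Strictly stable noise has both of the other properties.

\section{General Upper Bounds}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:A1} and \eqref{eq:A2}. There is $\delta_0>0$, depending on $p$ and $\ell$, with the following property. If $\epsilon+\delta<\delta_0$, then there is $C$ such that, for all large $n$ and all $K\ge1$:
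\begin{enumerate}
\item if the noise is not strictly stable, then $A_n(K,\delta,\epsilon)\le CK\sqrt n$;
\item if the noise is not self-decomposable, then $A_n(K,\delta,\epsilon)\le C(\sqrt n+\ln K)$.
\end{enumerate}
\end{theorem}

We first describe the eavesdropper's test. Fix $\gamma\ge1$, put $\eta_\gamma=(V+1)/\gamma^2$, and define
\[
\T=\Big\{z\in\R^n\colon\Big|\sum_j\ln p(z_j)+nh\Big|\le\gamma\sqrt n\Big\}.
\]
Let $\A$ be the set of $y\in\R^n$ for which some $s\in\mathcal G$ satisfies
\[
e^{-s}y\in\T\quad\text{and}\quad\|F_y-\varphi_s\|\le\gamma/\sqrt n .
\]
For $y\in\A$, let the \emph{apparent level} $\hat s(y)$ be the smallest such $s$.

For every $x\in\R^n$, independence gives
\begin{equation}\label{eq:var}
\E\big[\|F_{x+N}-F_x\varphi_S\|^2\,\big|\,S\big]\le1/n .
\end{equation}
By Chebyshev's inequality, the event $\mathcal N=\{Z^n\in\T,\ \|F_N-\varphi_S\|\le\gamma/\sqrt n\}$ therefore has probability at least $1-\eta_\gamma$. The same bound at level $[S]$, together with \eqref{eq:grid}, gives
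\begin{equation}\label{eq:QA}
Q(\A)\ge1-\eta_\gamma-o(1).
\end{equation}
The map $s\mapsto\varphi_s$ is continuous and injective on $[0,\ell]$. Hence $\hat s(N)-S\to0$ in probability on the event $\{N\in\A\}$.

The proof of Theorem~\ref{thm:upper} uses three lemmas. The first says that a decodable message must raise the apparent level.

\begin{lemma}\label{lem:basic}
For a measurable $\B\subseteq\A$ and $\tau>0$, let
\[
\pi(\B,\tau)=\sup_{x\in\R^n}\PP\{x+N\in\B,\ \hat s(x+N)\ge S+\tau,\ \mathcal N\}.
\]
Every code with parameters $(M,K,\delta,\epsilon)$ satisfies
\begin{equation}\label{eq:basic}
Q(\B)\le\epsilon+\delta+\eta_\gamma+\frac{n^2K}{M}e^{n\tau+2\gamma\sqrt n}+K\pi(\B,\tau).
\end{equation}
\end{lemma}

\begin{IEEEproof}
We have $Q(\B)\le\delta+\PP\{Y^n\in\B\}$. At a cost of $\epsilon+\eta_\gamma$, we may restrict attention to the event that $\mathcal N$ occurs and decoding is correct.

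Consider first the part of this event where $\hat s(Y^n)<S+\tau$. Fix $S=s$, the key, and a value $t$ of the help. On $e^s\T$, the PDF of $N$ given $S=s$ is at most $e^{-n(h+s)+\gamma\sqrt n}$. The set $\{y\in\A\colon\hat s(y)<s+\tau\}$ has volume at most $n^2e^{n(h+s+\tau)+\gamma\sqrt n}$. The $M$ decoding regions are disjoint. Averaging over the message and summing over $t$ gives the fourth term of \eqref{eq:basic}.

For the remaining part, apply the union bound over $t$. For each fixed $t$, the codeword $x(m,t,U)$ is independent of $(S,Z^n)$, so it contributes at most $\pi(\B,\tau)$.
\end{IEEEproof}

The second lemma will show that one codeword cannot imitate a rise in level at two well-separated levels.

\begin{lemma}\label{lem:rigid}
If the noise is not strictly stable, then there are $t_0\in(0,\ell]$ and $c>0$ such that
\begin{equation}\label{eq:rigid}
\|\varphi_{s_1'}\varphi_{s_2}-\varphi_{s_2'}\varphi_{s_1}\|\ge c\,|s_1'-s_1|\,|s_2-s_1|
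\end{equation}
for all $s_1,s_2,s_1',s_2'\in[0,t_0]$ with $|s_2-s_1|\le c$. If $\varphi$ has no zeros and the noise is not strictly semi-stable, then one may take $t_0=\ell$.
\end{lemma}

\begin{IEEEproof}
Let $B^*\le\infty$ be the first positive zero of $\varphi$, and let $\psi$ be the continuous logarithm of $\varphi$ on $[0,B^*)$ with $\psi(0)=0$. The function $\psi$ is not a power $b\xi^\alpha$ with $\alpha>0$ on $(0,B^*)$. This is the hypothesis if $B^*=\infty$, and it holds because $\psi$ is unbounded if $B^*<\infty$. Hence $\psi$ is not such a power on some $(0,B)$ with $B<B^*$. Choose $t_0$ with $e^{t_0}B<B^*$. Under the additional hypotheses of the lemma, take instead $B=\infty$ and $t_0=\ell$.

For a smooth complex function $\chi$ with compact support in $(0,B)$, the function
\[
u_\chi(s)=\mathrm{Re}\int\chi(\xi)\psi(e^s\xi)\dd\xi=\mathrm{Re}\int e^{-s}\chi(e^{-s}\xi)\psi(\xi)\dd\xi
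\]
is smooth on a neighborhood of $[0,t_0]$. Call a plane curve $u=(u_{\chi_1},u_{\chi_2})$ a \emph{probe}. We claim that, after possibly decreasing $t_0$ in the first case:
\begin{itemize}
\item[(a)] for each $s\in[0,t_0]$, some probe has $u'(s)$ and $u''(s)$ linearly independent;
\item[(b)] for distinct $s,t\in[0,t_0]$, some probe has $u'(s)$ and $u'(t)$ linearly independent.
\end{itemize}
If (a) fails, then the first two distributional derivatives of $x\mapsto\psi(e^x)$ are linearly dependent over $\R$ on $x<s+\ln B$. Solving this differential equation with $\psi(0)=0$ shows that $\psi$ is a power there, a contradiction. For small $t_0$, (b) follows from (a) at $0$, because
\[
\frac{\det(u'(s),u'(t))}{t-s}\to\det(u'(0),u''(0))\qquad\text{as }s,t\to0.
\]
When $B=\infty$, failure of (b) would make $\psi(e^s\cdot)$ and $\psi(e^t\cdot)$ real multiples of each other, which is strict semi-stability. This proves the claim.

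Suppose now that \eqref{eq:rigid} fails for every $c$. Write $a=s_2-s_1$, $a'=s_2'-s_1'$, and $d=s_1'-s_1$. Along some sequence, $a\to0$, $ad\neq0$, and the left side of \eqref{eq:rigid} is $o(|ad|)$. We may assume $s_1\to s$, $s_1'\to t$, and $s_2'\to t'$. Then $\varphi_t=\varphi_{t'}$ near $0$, so $t'=t$ and $a'\to0$.

On compact subsets of $(0,B)$, both products in \eqref{eq:rigid} are bounded away from zero, and the difference of their logarithms tends to zero uniformly. Every probe therefore satisfies
\[
\Omega\triangleq u(s_2')-u(s_1')-u(s_2)+u(s_1)=o(|ad|).
\]
If $t\ne s$, then $\Omega=a'(u'(t)+o(1))-a(u'(s)+o(1))$, which contradicts (b). If $t=s$, adding and subtracting $u(s_1'+a)$ gives
\[
\Omega=(a'-a)(u'(s)+o(1))+ad\,(u''(s)+o(1)),
\]
which contradicts (a).
\end{IEEEproof}

The third lemma applies when a small rise cannot be imitated even at a known level. For the characteristic function $F$ of a distribution $\mu$, put
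\[
\varrho(F)=\int(1-\mathrm{Re}\,F(\xi))\,\omega(\xi)\dd\xi=\int(1-e^{-x^2/2})\dd\mu(x).
\]

\begin{lemma}\label{lem:nsd}
If the noise is not self-decomposable, then there are $t_0\in(0,\ell]$ and $c>0$ such that
\begin{equation}\label{eq:nsd}
\|F\varphi_s-\varphi_{s'}\|\ge c\,\big(s'-s+\varrho(F)\big)
\end{equation}
for every characteristic function $F$ and all $0\le s\le s'\le t_0$.
\end{lemma}

\begin{IEEEproof}
We first prove the bound without $\varrho(F)$. If it fails, there is a sequence with $s,s'\to0$ and $d=s'-s>0$ along which the left side is $o(d)$. After replacing $F$ by $F(e^{-s}\cdot)$, the function $E=\varphi_d-F\varphi$ satisfies $E/d\to0$ in $L^2_{\rm loc}$. Fix $t>0$ and let $J=\lfloor t/d\rfloor$. Since $|F|\le1$, iteration gives
\[
\Big|\varphi_{Jd}(\xi)-\varphi(\xi)\prod_{j=0}^{J-1}F(e^{jd}\xi)\Big|\le\sum_{j=0}^{J-1}|E(e^{jd}\xi)|,
\]
and the right side tends to zero in $L^2_{\rm loc}$. The product is the characteristic function of a distribution $\nu$. By Parseval's identity, $\nu*P_0\to P_t$ vaguely, and hence weakly. The distributions $\nu$ are therefore tight, and any limit point satisfies $\nu*P_0=P_t$. Since $t$ was arbitrary, the noise is self-decomposable, a contradiction.

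Next choose $b>0$ such that $|\varphi_s|\ge\frac12$ on $[-b,b]$ for all $s\in[0,\ell]$. Since $1-e^{-x^2/2}$ is at most a constant times $1-\sin(bx)/(bx)$, there are constants $C,C'$ with
\[
\varrho(F)\le C\int_{-b}^b(1-\mathrm{Re}\,F)\dd\xi\le C'\|(F-1)\varphi_s\|\le C'\big(\|F\varphi_s-\varphi_{s'}\|+c_0(s'-s)\big),
\]
where the last step uses \eqref{eq:A2}. Combining the two bounds proves \eqref{eq:nsd}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
Take $t_0$ from Lemma~\ref{lem:rigid}, decreased if necessary so that Lemma~\ref{lem:nsd} also applies in part~2). Put $\delta_0=t_0/\ell$ and $\B=\{y\in\A\colon\hat s(y)\le t_0\}$. By \eqref{eq:QA} and the consistency of $\hat s$, we have $Q(\B)\ge\delta_0-\eta_\gamma-o(1)$. Choose $\gamma$ so that $2c_1\triangleq\delta_0-\epsilon-\delta-2\eta_\gamma>0$. Given a code, define $\tau$ by
\begin{equation}\label{eq:tau}
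\ln M=\ln K+n\tau+3\gamma\sqrt n .
\end{equation}
If $\tau\le0$, there is nothing to prove. Otherwise Lemma~\ref{lem:basic} gives, for large $n$,
\begin{equation}\label{eq:Kpi}
K\pi(\B,\tau)\ge c_1 .
\end{equation}

\emph{Part 1).} Fix $x\in\R^n$ and define, for $s\in[0,\ell]$,
\[
m(s)=\min\{\|F_x\varphi_s-\varphi_{s'}\|\colon s+\tau\le s'\le t_0\},
\]
where the minimum of the empty set is $\infty$. Since characteristic functions are bounded by one,
\begin{equation}\label{eq:cross}
\|\varphi_{s_1'}\varphi_{s_2}-\varphi_{s_2'}\varphi_{s_1}\|\le\|F_x\varphi_{s_1}-\varphi_{s_1'}\|+\|F_x\varphi_{s_2}-\varphi_{s_2'}\|.
\end{equation}
By Lemma~\ref{lem:rigid}, the set $\{m\le\zeta\}$ thus meets every interval of length $c$ in a set of diameter at most $2\zeta/(c\tau)$. Its Lebesgue measure is therefore at most $C_1\zeta/(2\tau)$, where $C_1$ depends only on $c$ and $t_0$. Integrating over level sets, we obtain
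\begin{equation}\label{eq:layer}
\int_0^\ell\min\{1,\zeta^2/m(s)^2\}\dd s\le C_1\zeta/\tau,\qquad\zeta>0 .
\end{equation}
If $x+N\in\A$, then
\begin{equation}\label{eq:dev}
\|F_{x+N}-F_x\varphi_S\|\ge\|F_x\varphi_S-\varphi_{\hat s(x+N)}\|-\gamma/\sqrt n .
\end{equation}
By \eqref{eq:var} and \eqref{eq:dev}, the event defining $\pi(\B,\tau)$ has probability at most $\min\{1,4\gamma^2/(n\,m(s)^2)\}$ given $S=s$. Hence
\begin{equation}\label{eq:single}
\pi(\B,\tau)\le\frac{2C_1\gamma}{\ell\,\tau\sqrt n}.
\end{equation}
This derivation of \eqref{eq:layer} and \eqref{eq:single} is valid for every $\tau>0$. Part 1) follows from \eqref{eq:tau}, \eqref{eq:Kpi}, and \eqref{eq:single}.

\emph{Part 2).} Let $c$ be as in Lemma~\ref{lem:nsd}. We may assume $\tau\ge4\gamma/(c\sqrt n)$. Fix $x$ and $S=s$, write $\varrho=\varrho(F_x)$, and let
\[
D_j(\xi)=(e^{i\xi x_j}-1)\big(e^{i\xi N_j}-\varphi_s(\xi)\big).
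\]
These random functions are independent and centered, with $\|D_j\|\le4$ and $\sum_j\E\|D_j\|^2\le2n\varrho$. With $\hat s=\hat s(x+N)$,
\[
\frac1n\sum_jD_j=(F_{x+N}-\varphi_{\hat s})-(F_N-\varphi_s)-(F_x\varphi_s-\varphi_{\hat s}).
\]
On the event defining $\pi(\B,\tau)$, Lemma~\ref{lem:nsd} shows that this has norm at least $c(\tau+\varrho)-2\gamma/\sqrt n\ge c(\tau+\varrho)/2$.

We now use Bernstein's inequality in Hilbert space \cite[Theorem~3.4]{pinelis}. It states that independent centered vectors with $\|D_j\|\le b$ and $\sum_j\E\|D_j\|^2\le\sigma^2$ satisfy
\[
\PP\Big\{\Big\|\sum_jD_j\Big\|\ge r\Big\}\le2\exp\Big(-\frac{r^2}{2\sigma^2+2br/3}\Big).
\]
Taking $r=nc(\tau+\varrho)/2$ gives $\pi(\B,\tau)\le2e^{-c_2n\tau}$, where $c_2>0$ depends only on $c$. By \eqref{eq:Kpi}, $n\tau\le c_2^{-1}\ln(2K/c_1)$, and \eqref{eq:tau} completes the proof.
\end{IEEEproof}

\begin{remark}\label{rem:known}
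If the level is known, say $S=0$, then the volume argument of Lemma~\ref{lem:basic}, applied to $\T$, gives $1\le\epsilon+\delta+2V/\gamma^2+Ke^{2\gamma\sqrt n}/M$. Thus $\ln M\le\ln K+O(\sqrt n)$ for every noise satisfying \eqref{eq:A1}, whenever $\epsilon+\delta<1$.
\end{remark}

\section{The Exact Scaling Constant}\label{sec:exact}

Suppose that the noise is self-decomposable. Then $\varphi$ has no zeros, and
\begin{equation}\label{eq:kappa}
\varphi(\xi)=\exp\Big(\int_{-\infty}^0\kappa(e^u\xi)\dd u\Big)
\end{equation}
for a continuous function $\kappa$ with $\kappa(0)=0$ \cite[Theorem~17.5]{sato}. Thus $\kappa(\xi)=\xi\varphi'(\xi)/\varphi(\xi)$ for $\xi\neq0$. For $a\in\R$ and $\tau>0$, let $\mu_{a,\tau}$ be the distribution with characteristic function $\varphi_{a+\tau}/\varphi_a$. An input with this distribution turns noise of level $a$ into noise of level $a+\tau$. The following condition controls what happens when the guess $a$ is slightly wrong.

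\begin{assumption}\label{ass}
The noise is self-decomposable. For $r$ near $0$, there are real functions $\rho_r\in L^2(P_0)$ with
\begin{equation}\label{eq:rho}
\E[\rho_r(Z)e^{i\xi Z}]=\kappa(e^r\xi)\varphi(\xi),\qquad\xi\in\R,
\end{equation}
and $r\mapsto\rho_r$ is differentiable in $L^2(P_0)$ at $r=0$.
\end{assumption}

We write $\rho=\rho_0$ and denote the derivative by $g$. Both have mean zero, and $\rho$ is the score of the family $\{P_s\}$ at $s=0$. Define
\begin{equation}
\I=\min_{\beta\in\R}\E\big[(g(Z)-\beta\rho(Z))^2\big],
\end{equation}
and let $\beta$ henceforth denote the minimizer. Differentiating \eqref{eq:rho} shows that $\I=0$ is equivalent to $\xi\kappa'(\xi)=\beta\kappa(\xi)$, that is, to strict stability. Finally, for $u\in(0,1)$, define $\lambda(u)\in(0,1/\sqrt{2\pi})$ by
\begin{equation}
\int\big(\omega(x)-\lambda(u)\big)^+\dd x=u .
\end{equation}

\begin{theorem}\label{thm:exact}
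Suppose that the noise satisfies \eqref{eq:A1}, \eqref{eq:A2}, and Assumption~\ref{ass}, and is not strictly semi-stable. Let $\epsilon,\delta>0$ with $\epsilon+\delta<1$. If $K_n\to\infty$ and $K_n/\sqrt n\to0$, then
\begin{equation}\label{eq:exact}
\lim_{n\to\infty}\frac{A_n(K_n,\delta,\epsilon)}{K_n\sqrt n}=L\triangleq\frac1{\ell\,\lambda(\epsilon+\delta)\sqrt\I}.
\end{equation}
\end{theorem}

When $\I>0$, put
\[
f_*=\frac{g-\beta\rho}{\sqrt\I},\qquad W(z)=\frac1{\sqrt n}\sum_{j=1}^nf_*(z_j).
\]
The idea of the proof is as follows. To send $n\tau$ nats, the transmitter raises the apparent level by $\tau$. An error $r$ in its guess of the level leaves only one visible trace, a shift of $r\tau\sqrt{n\I}$ in the asymptotically normal statistic $W$. The helper knows $W(Z^n)$, so it can choose among the guesses in such a way that the shifted statistic is again nearly normal. The PDF it can produce is limited by the number of guesses per unit shift, which is $K/(\ell\tau\sqrt{n\I})$. Equating this number with $\lambda(\epsilon+\delta)$ gives \eqref{eq:exact}.

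We need two lemmas. The first makes the description of the trace precise and is proved in the Appendix.

\begin{lemma}\label{lem:lan}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item There are $C,r_0>0$ such that, for all $s\in\R$, $\tau>0$, and $|r|\le r_0$,
\[
\TV\big((\mu_{s+r,\tau}*P_s)^n,P_{s+\tau}^n\big)\le C\sqrt n\,|r|\tau .
\]
\item Suppose that $\I>0$, and let $\tau\to0$, $r\to0$, and $r\tau\sqrt{n\I}\to v\in\R$ as $n\to\infty$. Let $X^n$ be i.i.d.\ according to $\mu_{r,\tau}$ and independent of $Z^n$, and put $\tilde Y=e^{-\tau-\beta r\tau}(X^n+Z^n)$. Then the distribution of $\tilde Y$ is contiguous to $P_0^n$, and $W(\tilde Y)-W(Z^n)\to v$ in probability. Moreover, for each $d>0$,
\begin{equation}\label{eq:tilt}
\E[H(\tilde Y)]-\E\big[H(Z^n)e^{vW(Z^n)-v^2/2}\big]\to0
\end{equation}
uniformly over measurable $H$ with $|H|\le\one\{|W|\le d\}$.
\end{enumerate}
\end{lemma}

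The second lemma concerns the following type of code. The key specifies input distributions $\mu_1,\dots,\mu_K$ and, for each of them, an independent codebook of $M$ words with i.i.d.\ entries. The helper selects a codebook without looking at its words. For $\sigma\in\mathcal G$, let
\[
\imath_{\sigma,\mu}(x,y)=\sum_j\ln\frac{p_\sigma(y_j-x_j)}{(\mu*p_\sigma)(y_j)},
\]
with the value $-\infty$ if a denominator is zero or infinite.

\begin{lemma}\label{lem:dec}
\begin{enumerate}
\item For such a code, there is a decoder whose error probability is at most
\[
\PP\{\imath_{[S],\mu_T}(X^n,Y^n)<\ln(n^3KM)\}+1/n .
\]
\item Let $X^n$ be i.i.d.\ according to $\mu$, and let $Y^n$ be its sum with independent noise of fixed level $\sigma$. For every $\sigma'\in\R$ and $\gamma\ge1$, there is a set $\mathcal E$ with $P_{\sigma'}^n(\mathcal E)\le V/\gamma^2+e^{-\gamma\sqrt n}$ such that
\[
\PP\{\imath_{\sigma,\mu}(X^n,Y^n)<n(\sigma'-\sigma)-3\gamma\sqrt n\}\le V/\gamma^2+\PP\{Y^n\in\mathcal E\}.
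\]
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
The decoder looks for a unique message whose word in some codebook $t$ has $\imath_{\sigma,\mu_t}\ge\ln(n^3KM)$ for some $\sigma\in\mathcal G$. Given $Y^n$ and the list of distributions, the word of an unsent message satisfies $\E[e^{\imath}]\le1$. Markov's inequality and the union bound over at most $n^2KM$ triples prove 1).

For 2), let $\mathcal E$ consist of those $y$ for which $e^{-\sigma'}y\notin\T$ or $\prod_j(\mu*p_\sigma)(y_j)>e^{\gamma\sqrt n}\prod_jp_{\sigma'}(y_j)$. The bound on $P_{\sigma'}^n(\mathcal E)$ follows from the inequalities of Chebyshev and Markov. If $Z^n\in\T$ and $Y^n\notin\mathcal E$, then almost surely $\imath_{\sigma,\mu}\ge n(\sigma'-\sigma)-3\gamma\sqrt n$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:exact}, direct part]
Write $K=K_n$ and $\lambda=\lambda(\epsilon+\delta)$, and fix $\eta\in(0,1)$.

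\emph{Step 1: Layers.} The functions $\min\{\omega,\lambda+\eta\}$ and $(\omega-\lambda-\eta)^+$ are symmetric and unimodal, and their sum is $\omega$. The first has integral greater than $1-\epsilon-\delta$. Multiply the second by a constant in $[0,1]$ so that its integral is less than $\epsilon$ while the two integrals add up to more than $1-\delta$. Approximate both functions from below by symmetric unimodal step functions, and spread the remaining mass over a very wide centered interval. This gives a PDF
\[
w=\sum_{l=1}^J\theta_lw_l,
\]
where $w_l$ is the uniform PDF on $[-d_l/2,d_l/2)$. Call the layers $l$ that come from the second function \emph{weak}, and all others \emph{strong}. We can arrange that
\begin{equation}\label{eq:layers}
\int(\omega-w)^+<\delta,\qquad\sum_{\rm weak}\theta_l<\epsilon,\qquad\sum_{\rm strong}\frac{\theta_l}{d_l}\le\lambda+2\eta,\qquad\sum_{\rm weak}\frac{\theta_l}{d_l}\le1 .
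\end{equation}
Put $\Gamma=K/(\ell(\lambda+4\eta))$. Let $\Gamma_l=\Gamma$ for strong layers and $\Gamma_l=\eta\Gamma$ for weak layers, and let $\tau_l=\Gamma_l/\sqrt{n\I}$. Then $\Gamma_l\to\infty$ and $\tau_l\to0$.

\emph{Step 2: The helper.} Regard $[0,\ell)$ as a circle, cut it into arcs of lengths $\theta_l\ell$, and rotate the arcs by a uniform amount taken from the key. The helper uses the layer $l$ whose arc contains $S$. This layer is independent of $(S,Z^n)$ and has distribution $(\theta_l)$.

The key also contains an independent dither $D$, uniform on $[0,1)$. Write $W_0=W(Z^n)$. The helper picks the unique guess $a\in(D+\mathbb Z)d_l/\Gamma_l$ with
\begin{equation}\label{eq:pick}
W_0+\Gamma_l(a-S)\in[-d_l/2,d_l/2),
\end{equation}
except that it replaces $W_0$ by $0$ in \eqref{eq:pick} when $|W_0|>\sqrt\Gamma$. It sends $(l,a)$, and the transmitter uses a codebook drawn from $\mu_{a,\tau_l}$.

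Each arc consists of at most two intervals, and $|a-S|\le(\sqrt\Gamma+d_l)/\Gamma_l$. For a given key and large $n$, the number of possible pairs $(l,a)$ is therefore at most
\[
\sum_l\frac{\theta_l\ell\,\Gamma_l}{d_l}+O(\sqrt\Gamma)\le\ell\,\Gamma(\lambda+3\eta)+O(\sqrt\Gamma)\le K .
\]

Given $(S,Z^n,l)$ with $|W_0|\le\sqrt\Gamma$, the offset $\Gamma_l(a-S)$ has PDF $v\mapsto w_l(W_0+v)$. Let $\E_{s,v}$ denote expectation when $S=s$, $a=s+v/\Gamma_l$, and $X^n$ is i.i.d.\ according to $\mu_{a,\tau_l}$ \emph{independently} of $Z^n$. Fix $v_0>d_l$. Since $\E[W_0^2]=1$, every event $\mathcal F$ determined by $(S,a,X^n,Z^n)$ satisfies, for large $n$,
\begin{equation}\label{eq:disint}
\PP(\mathcal F\mid l)\le\frac1\ell\int_0^\ell\!\int_{-v_0}^{v_0}\E_{s,v}\big[w_l(W_0+v)\one_{\mathcal F}\big]\dd v\dd s+\frac1{(v_0-d_l)^2}.
\end{equation}

\emph{Step 3: Covertness.} Fix $l$ and $v$. Under $\E_{s,v}$ we have $Y^n=e^{s+\Delta}\tilde Y$, where $\Delta=\tau_l+\beta v/\sqrt{n\I}\to0$. The pair $(Z^n,\tilde Y)$ is distributed as in Lemma~\ref{lem:lan} with $r=v/\Gamma_l$, regardless of $s$. The function $w_l$ is bounded and has two discontinuities, and $W_0$ is asymptotically normal. Hence Lemma~\ref{lem:lan} gives $\E_{s,v}|w_l(W_0+v)-w_l(W(\tilde Y))|\to0$. By \eqref{eq:tilt}, uniformly in $s$ and in measurable $\B\subseteq\R^n$,
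\[
\E_{s,v}\big[w_l(W_0+v)\one\{Y^n\in\B\}\big]=\E\big[w_l(W_0)e^{vW_0-v^2/2}\one\{e^{s+\Delta}Z^n\in\B\}\big]+o(1).
\]
After integration over $s$, removing the shift $\Delta$ costs $O(|\Delta|)$, because the weight in front of the indicator is bounded. We insert the result into \eqref{eq:disint} and use bounded convergence in $v$, together with the identity
\[
\int_\R e^{vx-v^2/2}\dd v=\frac1{\omega(x)} .
\]
Averaging over $l$ and letting $v_0\to\infty$ after $n\to\infty$, we obtain, uniformly in $\B$,
\[
\PP\{Y^n\in\B\}\le\E\Big[\frac{w(W_0)}{\omega(W_0)}\one\{N\in\B\}\Big]+o(1).
\]
The function $w/\omega$ is bounded and almost everywhere continuous. By the central limit theorem and \eqref{eq:layers},
\[
\limsup_{n\to\infty}\TV(P_{Y^n},Q)\le\int(w-\omega)^+=\int(\omega-w)^+<\delta .
\]

\emph{Step 4: Reliability.} Let $\tau=\Gamma/\sqrt{n\I}$ and $M=\lceil e^{(1-\eta)n\tau}\rceil$. Fix a strong layer and a pair $(s,v)$. By \eqref{eq:grid}, we may replace the noise level $s$ by $[s]$ at a cost of $o(1)$. The guess then has error $r=v/\Gamma+s-[s]$, and still $r\tau\sqrt{n\I}\to v$. By Lemma~\ref{lem:lan}, the output distribution is contiguous to $P_{\sigma'}^n$, where $\sigma'=[s]+\tau+O(n^{-1/2})$.

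Since $\tau\sqrt n\to\infty$, we may apply part 2) of Lemma~\ref{lem:dec} with $\gamma=\eta\tau\sqrt n/4$. It shows that the event $\{\imath_{[s],\mu_{a,\tau}}<\ln(n^3KM)\}$ has vanishing probability. By \eqref{eq:disint} and bounded convergence, its probability given any strong layer also vanishes in the actual scheme. The weak layers have total probability less than $\epsilon$. By part 1) of Lemma~\ref{lem:dec}, the error probability is therefore at most $\epsilon$ for large $n$. Finally,
\[
\ln M\ge\frac{(1-\eta)K\sqrt n}{\ell(\lambda+4\eta)\sqrt\I},
\]
and $\eta$ is arbitrary.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:exact}, converse part]
We refine \eqref{eq:single}. By Lemma~\ref{lem:rigid}, we may take $t_0=\ell$ in \eqref{eq:rigid}, \eqref{eq:layer}, and \eqref{eq:single}.

\emph{Step 1: A further test.} Consider real functions $f(z)=\int e^{i\xi z}\chi(\xi)\dd\xi$, where $\chi$ is continuous with compact support. By uniqueness of Fourier transforms, they are dense in $L^2(P_0)$. A dense subspace remains dense within a closed subspace of finite codimension. We can therefore choose such an $f$ arbitrarily close to $f_*$ with
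\[
\E[f(Z)]=\E[f(Z)\rho(Z)]=0,\qquad\E[f(Z)^2]=1 .
\]
Then $\alpha_f\triangleq\E[f(Z)g(Z)]>0$ is arbitrarily close to $\sqrt\I$.

Define the linear functionals $\Lambda_u(F)=\int e^u\chi(e^u\xi)F(\xi)\dd\xi$. For $u$ in a bounded interval, they involve $F$ only on a fixed bounded interval, and they are norm-continuous in $u$ as functionals on $L^2$. For $y\in\A$ and a threshold $\vartheta>0$, put
\[
\hat W(y)=\frac1{\sqrt n}\sum_jf(e^{-\hat s(y)}y_j)=\sqrt n\,\Lambda_{\hat s(y)}(F_y),\qquad\B=\{y\in\A\colon|\hat W(y)|\le\vartheta\}.
\]
We shall use the following linearization. Suppose that $\sigma_n\to\sigma$ and that $\sqrt n(F_{Y^n}-\varphi_{\sigma_n})$ is bounded in probability in $L^2$ of every bounded interval. Then, on $\{Y^n\in\A\}$,
\begin{equation}\label{eq:lin}
\hat W(Y^n)=\sqrt n\,\Lambda_\sigma(F_{Y^n}-\varphi_{\sigma_n})+o_P(1).
\end{equation}
Indeed, $s\mapsto\varphi_s$ is an injective $C^1$ curve in $L^2[-1,1]$ with nonzero derivative $\kappa(e^s\cdot)\varphi_s$. Hence $\hat s-\sigma_n=O_P(n^{-1/2})$. Moreover, $\Lambda_u(\varphi_{u+t})=\E[f(e^tZ)]=o(t)$ as $t\to0$, by \eqref{eq:rho} and the choice of $f$. Thus $\sqrt n\,\Lambda_{\hat s}(\varphi_{\sigma_n})=o_P(1)$, and \eqref{eq:lin} follows from the continuity of $\Lambda_u$.

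Applying \eqref{eq:lin} to pure noise at each fixed level, and using \eqref{eq:QA}, gives
\begin{equation}\label{eq:QB}
Q(\B)\ge\int_{-\vartheta}^{\vartheta}\omega(x)\dd x-\eta_\gamma-o(1).
\end{equation}
In Steps 2 and 3 we prove that, if $\tau\to0$ and $\tau\sqrt n\to\infty$, then
\begin{equation}\label{eq:sharp}
\limsup_{n\to\infty}\tau\sqrt n\;\pi(\B,\tau)\le\frac{2\vartheta}{\ell\,\alpha_f}.
\end{equation}
It suffices to bound the probability in the definition of $\pi$ for an arbitrary sequence of codewords $x\in\R^n$, and we may pass to subsequences.

\emph{Step 2: Only a short interval of levels matters.} Fix $R\ge2\gamma$. Let $\mathcal S_n$ be the set of $s\in[0,\ell]$ for which some $d\in[\tau,R\tau]$ satisfies
\begin{equation}\label{eq:Sn}
s+d\le\ell\quad\text{and}\quad\|F_x\varphi_s-\varphi_{s+d}\|\le R/\sqrt n .
\end{equation}
By \eqref{eq:single}, the case $\hat s\ge S+R\tau$ contributes at most $2C_1\gamma/(\ell R\tau\sqrt n)$. If $S=s\notin\mathcal S_n$, then \eqref{eq:var} and \eqref{eq:dev} bound the probability of $\{x+N\in\A,\ \tau\le\hat s-s\le R\tau\}$ by
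\[
\frac4{R^2}\min\Big\{1,\frac{R^2}{n\,m(s)^2}\Big\}.
\]
By \eqref{eq:layer}, these levels contribute at most $4C_1/(\ell R\tau\sqrt n)$. Both contributions to \eqref{eq:sharp} vanish as $R\to\infty$. It remains to treat $S\in\mathcal S_n$, and we may assume that $\mathcal S_n$ is nonempty.

Pick $s_n\in\mathcal S_n$ and a corresponding $d_n$, and assume $s_n\to\sigma$. Let $(t_n,d_n')$ be any other such sequence, with $t_n\to t$. By \eqref{eq:cross} and \eqref{eq:Sn},
\begin{equation}\label{eq:two}
\|\varphi_{s_n+d_n}\varphi_{t_n}-\varphi_{t_n+d_n'}\varphi_{s_n}\|\le2R/\sqrt n=o(\tau).
\end{equation}
Dividing by $\tau$ and taking a subsequential limit gives $b\,\kappa(e^\sigma\cdot)=b'\kappa(e^t\cdot)$ for some $b,b'\in[1,R]$. Since the noise is not strictly semi-stable, \eqref{eq:kappa} forces $t=\sigma$. The diameter of $\mathcal S_n$ thus tends to zero. By Lemma~\ref{lem:rigid} and \eqref{eq:two}, for large $n$ every $s\in\mathcal S_n$ has the form
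\begin{equation}\label{eq:param}
s=s_n-\frac v{d_n\sqrt n},\qquad|v|\le2R/c .
\end{equation}

\emph{Step 3: The statistic moves linearly across this interval.} Fix $v$, and let the level $s$ be given by \eqref{eq:param}. Put $E_n=\sqrt n(F_x\varphi_{s_n}-\varphi_{s_n+d_n})$, so that $\|E_n\|\le R$. By \eqref{eq:kappa},
\[
F_x\varphi_s=\varphi_{s+d_n}\exp\Big(\int_0^{d_n}\big[\kappa(e^{s_n+u}\cdot)-\kappa(e^{s+u}\cdot)\big]\dd u\Big)+\frac{E_n}{\sqrt n}\,\frac{\varphi_s}{\varphi_{s_n}} .
\]
Let $\hat g(\xi)=\E[g(Z)e^{i\xi Z}]$. Assumption~\ref{ass} gives $\kappa(e^r\xi)-\kappa(\xi)=r\hat g(\xi)/\varphi(\xi)+o(r)$, locally uniformly in $\xi$. Since $s_n-s\to0$ and $d_n(s_n-s)=v/\sqrt n$, it follows that
\[
\sqrt n(F_x\varphi_s-\varphi_{s+d_n})=v\,\hat g(e^\sigma\cdot)+E_n+o(1)\quad\text{in }L^2_{\rm loc}.
\]
By this and \eqref{eq:var}, the linearization \eqref{eq:lin} applies with $\sigma_n=s+d_n$. On $\{x+N\in\A\}$ it gives
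\begin{equation}\label{eq:move}
\hat W(x+N)=\sqrt n\,\Lambda_\sigma(F_{x+N}-F_x\varphi_s)+\alpha_fv+\Lambda_\sigma(E_n)+o_P(1).
\end{equation}
The bounded real sequence $\Lambda_\sigma(E_n)$ does not depend on $v$, and we may assume that it converges to some $b_0$.

The first term of \eqref{eq:move} is the centered and normalized sum of the bounded independent variables $f(e^{-\sigma}(x_j+e^sZ_j))$. By \eqref{eq:Sn}, $F_x\to1$ in $L^2_{\rm loc}$, so the empirical distribution of $x$ converges to the point mass at $0$. The variance of the first term therefore tends to $1$. By Lindeberg's theorem, this term converges in distribution to a standard normal variable $G$. Using $d_n\ge\tau$, the substitution \eqref{eq:param}, and the reverse Fatou lemma on $|v|\le2R/c$, we obtain
\[
\limsup_{n\to\infty}\tau\sqrt n\;\PP\{x+N\in\B,\ S\in\mathcal S_n\}\le\frac1\ell\int_\R\PP\{|G+\alpha_fv+b_0|\le\vartheta\}\dd v=\frac{2\vartheta}{\ell\,\alpha_f}.
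\]
This proves \eqref{eq:sharp}.

\emph{Step 4: Conclusion.} Suppose that $\limsup A_n/(K\sqrt n)>L'>L$, and put $\tau=L'K/\sqrt n$. Since $K\to\infty$, the fourth term of \eqref{eq:basic} vanishes along a suitable sequence of codes. Combining \eqref{eq:basic}, \eqref{eq:QB}, and \eqref{eq:sharp} gives
\[
\int_{-\vartheta}^{\vartheta}\omega(x)\dd x\le\epsilon+\delta+2\eta_\gamma+\frac{2\vartheta}{\ell L'\alpha_f}.
\]
Let $\gamma\to\infty$ and $\alpha_f\to\sqrt\I$. Put $\lambda'=1/(\ell L'\sqrt\I)$, which is less than $\lambda(\epsilon+\delta)$, and choose $\vartheta$ with $\omega(\vartheta)=\lambda'$. We obtain $\int(\omega-\lambda')^+\le\epsilon+\delta$, which contradicts the definition of $\lambda(\epsilon+\delta)$.
\end{IEEEproof}

\section{The Help Needed for a Positive Rate}\label{sec:rate}

We say that a sequence $\{K_n\}$ is \emph{sufficient} if $\liminf_nA_n(K_n,\delta,\epsilon)/n>0$ for all $\epsilon,\delta>0$.

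\begin{theorem}\label{thm:tri}
Assume \eqref{eq:A1} and \eqref{eq:A2}.
\begin{enumerate}
\item If the noise is strictly stable, then $K_n=1$ is sufficient.
\item If the noise is self-decomposable but not strictly stable, then $K_n=n^2$ is sufficient, and every sufficient sequence has $\liminf_nK_n/\sqrt n>0$. Under Assumption~\ref{ass}, every sequence with $\liminf_nK_n/\sqrt n>0$ is sufficient.
\item If the noise is not self-decomposable, then $\{K_n\}$ is sufficient if and only if $\liminf_n(\ln K_n)/n>0$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
The necessary conditions follow from Theorem~\ref{thm:upper}. For the constructions, \eqref{eq:grid} lets us replace the noise level $S$ by $[S]$ wherever convenient, at a cost of $o(1)$ in both $\epsilon$ and $\delta$.

\emph{Part 1).} We adapt the usual Gaussian scheme \cite{lee,sobers}. Let the inputs be distributed as $\theta^{1/\alpha}Z$, where $\theta>0$. They turn level $s$ into level $\sigma(s)=\alpha^{-1}\ln(e^{\alpha s}+\theta)$. The total variation between the distributions of $\sigma(S)$ and $S$ tends to zero with $\theta$, so the code is covert for small $\theta$. By Lemma~\ref{lem:dec}, every rate below $\sigma(\ell)-\ell>0$ is achievable.

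\emph{Part 2).} If $K=n^2$, the helper sends $[S]$ and the transmitter uses $\mu_{[S],\tau}$, for a fixed $\tau>0$. The output is noise of level $[S]+\tau$, so $\TV(P_{Y^n},Q)\le\tau/\ell+o(1)$. By Lemma~\ref{lem:dec}, the error probability vanishes at every rate below $\tau$.

Under Assumption~\ref{ass}, and with $K\le n^2$, the helper instead sends the point $a$ of a uniform $K$-point grid with $|a-[S]|\le\ell/K$. The transmitter uses $\mu_{a,\tau}$. By part 1) of Lemma~\ref{lem:lan} and by Lemma~\ref{lem:dec}, this adds at most $C\ell\tau\sqrt n/K$ to each of the two bounds. If $\liminf K/\sqrt n>0$, a sufficiently small $\tau$ meets both constraints.

\emph{Part 3).} The following scheme works for every noise satisfying our standing assumptions. It overwrites a random bit contained in the noise, in the spirit of \cite{lwkw}. Choose $d\ne0$ such that $q(z)=\frac12\min\{p(z),p(z+d)\}$ has positive integral; every sufficiently small $d$ will do.

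The helper sends $[S]$ and labels $T_j\in\{0,1,*\}$ for the first $n'$ samples. With $z=e^{-[S]}N_j$, the labels $0$ and $1$ are drawn with probabilities $q(z)/p(z)$ and $q(z-d)/p(z)$, using the key. This requires $n^23^{n'}\le K$, so $n'$ can be proportional to $n$. The transmitter has a codeword of independent uniform bits $B_j$. It sends $X_j=e^{[S]}d\,(B_j-T_j)$ if $j\le n'$ and $T_j\ne*$, and it sends $0$ otherwise.

For $j\le n'$, given $B_j=b$, the normalized output $e^{-[S]}Y_j$ has PDF
\[
p(y)-q(y)-q(y-d)+2q(y-bd).
\]
The average of these two PDFs is $p$, so the output is distributed exactly as noise of level $[S]$. The two PDFs differ, because a nonzero integrable function is not periodic. The memoryless channel from $B_j$ to $Y_j$ therefore has positive mutual information. Threshold decoding with a union bound over the $n^2$ levels, as in Lemma~\ref{lem:dec}, gives a positive rate.
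\end{IEEEproof}

\begin{remark}
The doubling in Theorem~\ref{thm:exact} ends at about $\frac12\log_2n$ bits. Under Assumption~\ref{ass}, if $K_n/\sqrt n\to\infty$, the scheme of part 2) achieves every rate below $\ell\delta$. Conversely, if $\ln K_n=o(n)$ and $\epsilon+\delta<1$, then no rate above $\ell(\epsilon+\delta)$ is achievable. To see this, apply Lemma~\ref{lem:basic} to $\B=\{y\in\A\colon\hat s(y)<\tau\}$, for which $\pi(\B,\tau)=0$. In this range, the optimal rate thus tends to $\ell\delta$ as $\epsilon\downarrow0$, for every such noise.
\end{remark}

\begin{remark}
Some restriction on $\epsilon+\delta$ is needed in Theorem~\ref{thm:upper}. Uniform noise on $[-1,1]$ is not self-decomposable, yet adding a random sign doubles its scale. If $\delta>(\ln2)/\ell$, the scheme of part 2) with $\tau=\ln2$ and $K=n^2$ has a positive rate.
\end{remark}

\section{Examples}\label{sec:ex}

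\subsection{Exponential and gamma noise}

Let $p(z)\propto z^{\nu-1}e^{-z}$ on $z>0$, where $\nu>0$. This distribution is self-decomposable \cite{sato}. With $u=1/(1-i\xi)$, we have $\varphi=u^\nu$ and $\kappa=\nu(u-1)$. The function $\kappa$ vanishes at $0$ and has a nonzero limit at infinity, which excludes strict semi-stability.

Let $b_r$ be the exponential PDF with mean $e^r$. Then $\rho_r=\nu\,((b_r*p)/p-1)$. For $|r|\le0.1$, the function $b_r(x)$ and its first two derivatives in $r$ are at most a constant times $e^{-3x/4}$ in absolute value. The convolution of this bound with $p$ is $O(e^{-3z/4}\min\{z^\nu,1\})$, and its ratio to $p$ lies in $L^2(P_0)$. Hence Assumption~\ref{ass} holds.

Since $\xi\kappa'\varphi=\nu(u^{\nu+2}-u^{\nu+1})$, we find
\[
\rho(z)=z-\nu,\qquad g(z)=\frac{z^2}{\nu+1}-z=\rho(z)+\frac{z^2-2(\nu+1)z+\nu(\nu+1)}{\nu+1}.
\]
The last numerator is the monic Laguerre polynomial of degree two. It is orthogonal to $\rho$ and has second moment $2\nu(\nu+1)$. Therefore
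\begin{equation}
\I=\frac{2\nu}{\nu+1}.
\end{equation}
In particular, $\I=1$ for exponential noise.

\subsection{Laplace noise}

Let $p(z)=\frac12e^{-|z|}$, which is self-decomposable. Here $\varphi=1/(1+\xi^2)$, $\kappa=2(\varphi-1)$, and $\rho_r=2((p_r*p)/p-1)$. The hypotheses of Theorem~\ref{thm:exact} are checked as above, using the bound $e^{-3|x|/4}$. The PDFs with characteristic functions $\varphi^2$ and $\varphi^3$ are $\frac12(1+|z|)p(z)$ and $\frac18(3+3|z|+z^2)p(z)$. Since $\xi\kappa'\varphi=4(\varphi^3-\varphi^2)$,
\[
\rho(z)=|z|-1,\qquad g(z)=\tfrac32\rho(z)+\big(\tfrac12z^2-2|z|+1\big),
\]
and again $\I=1$. For both Laplace and exponential noise, $k$ bits of help with $1\ll2^k\ll\sqrt n$ thus give
\begin{equation}
\lim_{\epsilon,\delta\downarrow0}\ \lim_{n\to\infty}\frac{A_n(2^k,\delta,\epsilon)}{2^k\sqrt n}=\frac{\sqrt{2\pi}}\ell .
\end{equation}

\subsection{Generalized Gaussian and stable noise}

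Let $p(z)\propto e^{-|z|^\nu}$, the family studied in \cite{blw2,blw}. It is self-decomposable for $\nu\in(0,1]\cup\{2\}$, and for all other $\nu>0$ it is not even infinitely divisible \cite{dytso}. Having finite variance, it is strictly stable only for $\nu=2$. By Theorem~\ref{thm:tri}, a positive rate needs no help if $\nu=2$, needs $\Theta(\log n)$ bits if $\nu\le1$, and needs $\Theta(n)$ bits for every other $\nu$, however close to $2$. Symmetric $\alpha$-stable noise needs no help for any $\alpha\in(0,2]$.

\section{Concluding Remarks}\label{sec:end}

With a known noise level, the varentropy limits how much entropy the transmitter can add unnoticed \cite{blw}. An unknown level leaves room for a linear amount of entropy, but the transmitter can use this room only by producing an accurately rescaled copy of the noise. For strictly stable noise, one input distribution does this at all levels. For other self-decomposable noise, the input must be matched to the level. In the setting of Theorem~\ref{thm:exact}, each further bit of help halves the mismatch and so allows twice the rise. For the remaining distributions, knowing the level is not enough, and the helper must describe the samples themselves.

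Several questions are left open. We have not bounded the key length or treated a receiver whose noise differs from the eavesdropper's. The exact constant is not determined for bounded $K$, for $K$ proportional to $\sqrt n$, or for noise that is not self-decomposable. Finally, the helper in part 2) of Theorem~\ref{thm:tri} needs only the level, whereas the helper in Theorem~\ref{thm:exact} also uses one statistic of the entire noise sequence. It would be interesting to find the constant for a helper that observes the noise causally.

\appendix[Proof of Lemma~\ref{lem:lan}]

By scaling, it suffices to take $s=0$. For $t\ge0$, let $Y_t=e^{-t}Z+X_t$, where $X_t$ is independent of $Z$ and has characteristic function
\[
\frac{\varphi_r(\xi)}{\varphi_{r-t}(\xi)}=\exp\Big(\int_{-t}^0\kappa(e^{r+u}\xi)\dd u\Big).
\]
Let $q_t$ be the PDF of $Y_t$. Then $q_0=p$, and $e^\tau Y_\tau$ has distribution $\mu_{r,\tau}*P_0$. We write $\|\cdot\|_2$ for the $L^2$ norm with respect to Lebesgue measure.

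For $H\in L^2(P_0)$, define $(\Pi_tH)(y)=\sqrt{q_t(y)}\;\E[H(Z)\mid Y_t=y]$. By Jensen's inequality,
\begin{equation}\label{eq:contr}
\|\Pi_tH\|_2^2\le\E[H(Z)^2].
\end{equation}
By \eqref{eq:kappa} and \eqref{eq:rho},
\[
\frac{\partial}{\partial t}\E[e^{i\xi Y_t}]=\big(\kappa(e^{r-t}\xi)-\kappa(e^{-t}\xi)\big)\E[e^{i\xi Y_t}]=\E\big[(\rho_r-\rho)(Z)\,e^{i\xi Y_t}\big].
\]
Uniqueness of Fourier transforms gives $q_\tau-p=\int_0^\tau\sqrt{q_t}\,\Pi_t(\rho_r-\rho)\dd t$ in $L^1$. We may thus choose versions for which $t\mapsto q_t(y)$ is absolutely continuous for almost every $y$. Applying the chain rule to $\sqrt{q_t+\eta}$ and letting $\eta\downarrow0$, with domination supplied by \eqref{eq:contr}, we obtain
\begin{equation}\label{eq:sqrt}
\sqrt{q_\tau}-\sqrt p=\frac12\int_0^\tau\Pi_t(\rho_r-\rho)\dd t .
\end{equation}
By \eqref{eq:contr} and Assumption~\ref{ass}, $\|\sqrt{q_\tau}-\sqrt p\|_2\le C|r|\tau$ for small $|r|$. The total variation between the $n$-fold products is at most $\sqrt n$ times this norm, which proves part 1).

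Now let $r,t\to0$. Then $Y_t-Z\to0$ in probability and $\sqrt{q_t}\to\sqrt p$ in $L^2$. For a bounded Lipschitz function $H$,
\[
\|\Pi_tH-H\sqrt{q_t}\|_2^2\le\E\big[(H(Z)-H(Y_t))^2\big]\to0,
\]
so $\Pi_tH\to H\sqrt p$. By \eqref{eq:contr} and density, this holds for all $H\in L^2(P_0)$. Hence \eqref{eq:sqrt} yields
\[
\sqrt{q_\tau}=\sqrt p+\tfrac12r\tau\,g\sqrt p+o(|r|\tau)\quad\text{in }L^2 .
\]
The same argument, with $e^{\pm t}Z$ in place of $Y_t$ and $\pm\rho$ in place of $\rho_r-\rho$, gives $\sqrt{p_u}=\sqrt p+\frac12u\rho\sqrt p+o(u)$ as $u\to0$. Rescaling acts on square roots of PDFs as a strongly continuous unitary group. The PDF $\tilde q$ of $e^{-\beta r\tau}Y_\tau$, which is that of each entry of $\tilde Y$, therefore satisfies
\begin{equation}\label{eq:dqm}
\sqrt n\,\big(\sqrt{\tilde q}-\sqrt p\big)\to\tfrac12vf_*\sqrt p\quad\text{in }L^2 .
\end{equation}

We use three standard consequences of \eqref{eq:dqm}, due to Le Cam \cite[Section~3.10]{vw}. First, the distribution of $\tilde Y$ is contiguous to $P_0^n$. Second, its log-likelihood ratio is $vW-v^2/2+o_P(1)$ under $P_0^n$. Third, for every centered $H\in L^2(P_0)$, the sum $n^{-1/2}\sum_jH(\tilde Y_j)$ is asymptotically normal with mean $v\E[H(Z)f_*(Z)]$ and variance $\E[H(Z)^2]$.

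By contiguity, the likelihood ratios are uniformly integrable under $P_0^n$, and the singular parts have vanishing mass. Since $e^{vW-v^2/2}$ is bounded on $\{|W|\le d\}$, the expansion of the log-likelihood ratio implies \eqref{eq:tilt}.

Finally, let $f$ be bounded, Lipschitz, and centered under $P_0$. The sum $n^{-1/2}\sum_j(f(\tilde Y_j)-f(Z_j))$ has variance tending to $0$, because $\tilde Y_1-Z_1\to0$ in probability. By \eqref{eq:dqm}, its mean tends to $v\E[f(Z)f_*(Z)]$. Take $f$ close to $f_*$ in $L^2(P_0)$. The normalized sums of $f_*-f$ are then small in probability, at $Z^n$ by Chebyshev's inequality and at $\tilde Y$ by the third fact above. Hence $W(\tilde Y)-W(Z^n)\to v$ in probability. \hfill$\blacksquare$

\end{document}
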